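\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\tconj}{t_{\mathrm{conj}}}

\title{The Exact Modulus of Continuity of Parallel Transport Convolution along Nearby Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang and Stump proved that parallel transport convolution depends continuously in $L^2$ on the Riemannian metric, and left the rate open. They carry the filter along a perturbed geodesic that is close to the original one and need not minimize length. We determine the best rate this construction allows. On every closed manifold, a $C^1$ perturbation of size $\delta$ changes the operator by $O(\delta\sqrt{\log(1/\delta)})$ if the filter is Lipschitz and the nearest geodesic is used. In every dimension $n\ge2$ there is an example where no choice of geodesics, and no $C^k$ norm, removes the logarithm. On surfaces we find the modulus of continuity at each metric, up to constant factors: the convolution is Lipschitz stable exactly when the gap between conjugate time and cut time has an integrable logarithm. On a triaxial ellipsoid this holds at every base point except the four umbilics. The main geometric step shows that a minimizing geodesic has a perturbed counterpart within distance $\ell$ for all endpoints outside a set of volume $O(\delta^2/\ell^2)$, however degenerate the conjugate points are.
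\end{abstract}

\maketitle

\section{Introduction}

Parallel transport convolution, introduced by Schonsheck, Dong, and Lai \cite{SDL}, moves a localized filter over a Riemannian manifold along the geodesics issuing from a base point. Huang and Stump \cite{HS} proved that its output is continuous in $L^2$ under $C^2$ perturbations of the metric. Their proof discards a neighborhood of the cut locus and gives no rate, and they name quantitative estimates as an open direction. This paper finds the optimal rate and shows that it is, in general, not linear.

Linear rates are the usual goal for convolutional representations. Mallat \cite{Mal} studied Lipschitz stability of wavelet scattering under deformations, and Wang, Ruiz, and Ribeiro \cite{WRR} gave deformation bounds for spectral filters on manifolds. Getter and Trapasso \cite{GT} recently found the optimal deformation modulus for wave-packet scattering. None of these operators requires a choice of geodesic between distant points.

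Such a choice is usually made by minimizing length, and much is known about the stability of minimizers. Bhowmick, Itoh, and Prasad \cite{BIP} proved that the cut locus varies continuously with the metric in $C^2$. Chazal, Cohen-Steiner, and M\'erigot \cite{CCM,Mer} proved H\"older stability of nearest-point projections in an integral norm. Carlier, Delalande, and M\'erigot \cite{CDM} gave sharp bounds for the set on which the gradient of a convex function almost jumps. In these estimates the exceptional set is as large as a neighborhood of a hypersurface, across which the minimizer jumps.

The convention in \cite[Section 5.3]{HS} is different: the perturbed geodesic is chosen close to the reference geodesic, whether or not it minimizes. A geodesic can be continued in this way across the cut locus, and is lost only near a conjugate point. The question is then how often it is lost. For a general smooth metric the conjugate points have no normal form, so this cannot be decided by listing singularities.

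We now fix the setting. Let $(M,g_1)$ be a closed connected Riemannian manifold of dimension $n\ge 2$, and let $x_0\in M$. All metrics are smooth, and unlabeled objects, including the volume $\mu$, refer to $g_1$. For $x$ in the full-measure set $\Omega=M\setminus\operatorname{Cut}(x_0)$, let $v(x)\in T_{x_0}M$ be the initial velocity of the minimizing geodesic $[0,1]\to M$ from $x_0$ to $x$. The \emph{displacement} caused by a second metric $g_2$ is
\[
D(x)=\min\{|w-v(x)|:\ \exp^{g_2}_{x_0}(w)=x\}.
\]
A \emph{rule} assigns to each metric $g_2$ a measurable map $w:\Omega\to T_{x_0}M$ with $\exp^{g_2}_{x_0}w(x)=x$, and assigns $v$ to $g_1$. It is a \emph{nearest rule} if $|w-v|=D$. It is \emph{$\epsilon$-admissible} if $|w(x)-v(x)|\le\epsilon$ whenever $D(x)\le\epsilon$. A nearest rule is $\epsilon$-admissible for every $\epsilon$. At a fixed distance from the cut locus, and for $C^2$-small perturbations, it selects the geodesic used in \cite{HS}.

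Fix $0<r<\frac12\operatorname{inj}(M,g_1)$ and a Lipschitz function $K$ supported in $B(x_0,r)$. Let $P^g_w$ be $g$-parallel transport along $t\mapsto\exp^g_{x_0}(tw)$, $0\le t\le1$. Let $\log^g_xy$ be the initial velocity of the $g$-minimizing geodesic from $x$ to $y$, which is unique for almost every $y$. The convolution is
\[
T_gf(x)=\int_{B(x,r)}f(y)\,K\Bigl(\exp^g_{x_0}\bigl((P^g_{w(x)})^{-1}\log_x^gy\bigr)\Bigr)\,d\mu_g(y).
\]
For an integer $k\ge1$, its modulus of continuity at $g_1$ is
\[
\Mod_k(\delta)=\sup\bigl\{\|T_{g_2}-T_{g_1}\|_{L^2\to L^2}:\ \|g_2-g_1\|_{C^k(M,g_1)}\le\delta\bigr\}.
\]
We call $K$ \emph{directional} if only finitely many orthogonal maps of $T_{x_0}M$ preserve the restriction $\widehat K$ of $K\circ\exp_{x_0}$ to the ball of radius $r$. On a surface this means that $\widehat K$ is not radial. The answer is expressed through a function that depends only on $g_1$ and $x_0$:
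\begin{equation}\label{eq:omega}
\omega(\delta)=\bigl\|\min\{\delta N,\sqrt\delta\}\bigr\|_{L^2(M)},\qquad N(x)=\|dv_x\|.
\end{equation}

\begin{theorem}[cf.\ Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:main}
For each $k\ge1$ there are $c,C,C'>0$ such that, for small $\delta$:
\begin{enumerate}
\item For a nearest rule, $\Mod_k(\delta)\le C\omega(\delta)\le C'\delta\sqrt{\log(1/\delta)}$.
\item If $K$ is directional and $M$ is a surface or a locally symmetric space, then $\Mod_k(\delta)\ge c\,\omega(\delta)$ for every $\epsilon$-admissible rule, where $\epsilon>0$ is small and fixed.
\item If $K$ is directional and $M$ is the product of the round $S^2$ and a flat torus $\mathbb T^{n-2}$, then $\Mod_k(\delta)\ge c\,\delta\sqrt{\log(1/\delta)}$ for every rule.
\end{enumerate}
\end{theorem}

For a unit vector $\theta\in T_{x_0}M$, let $\tcut(\theta)\le\tconj(\theta)\le\infty$ be the cut time and the first conjugate time. Define the \emph{gap} by $a(\theta)=\min\{1,\tconj(\theta)-\tcut(\theta)\}$.

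\begin{theorem}[cf.\ Theorem \ref{thm:surf}]
On every closed surface, for a directional kernel, a nearest rule, and any $k\ge1$,
\begin{equation}\label{eq:surf}
\Mod_k(\delta)\asymp\delta\left(\int_{S^1}\log\frac4{\delta+a(\theta)}\,d\theta\right)^{1/2}.
\end{equation}
Every rate $\delta(\log(1/\delta))^\beta$ with $0\le\beta\le\frac12$ occurs. For a real-analytic metric, $\beta=\frac12$ if the cut locus of $x_0$ is a single point, and $\beta=0$ otherwise.
\end{theorem}

\begin{Remark}
The lower bounds are attained on a finite set of smooth signals that does not depend on $\delta$, so they also limit the fixed-signal formulation of \cite{HS}. The upper bound rests on the estimate $\mu\{D>\ell\}\le C\delta^2/\ell^2$ and a localized form of it. That estimate is false for minimizing geodesics, even on a flat torus: moving the cut locus by $\delta$ makes the minimizer jump on a set of volume of order $\delta$.
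\end{Remark}

Section~\ref{sec:pre} collects differential equation estimates and evaluates $\omega$. Section~\ref{sec:geo} shows that $\omega$ is the exact $L^2$ size of the displacement on every closed manifold. Section~\ref{sec:conv} transfers both bounds to the convolution, and Section~\ref{sec:surf} treats surfaces. The appendices contain the deferred proofs.

\subsection{Outline of the argument and the use of each auxiliary result}

\begin{enumerate}
\item \textbf{Small displacements.} Lemma~\ref{lem:brouwer} gives $D\le C\delta N$ where $N\le c\delta^{-1/2}$. The remaining set can have volume of order $\delta$, so discarding it would give only the rate $\sqrt\delta$.

\item \textbf{A lost geodesic leaves three almost minimizers.} If $D(x)>\ell$, the perturbed energy has no local minimum near the reference geodesic. Its minimum over each small ball is then on the boundary (Lemma~\ref{lem:excess}). Two radii give two almost minimizing directions at $x$, besides the minimizing one.

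\item \textbf{Three directions impose two conditions.} Three distinct unit vectors are never collinear. After a parabolic rescaling, Lemma~\ref{lem:triangle} shows that such endpoints fill a fraction $O(\delta^2/\ell^4)$ of the nearby volume. Proposition~\ref{prop:key} sums these local bounds.

\item \textbf{Lower bounds.} Pulling $g_1$ back by a flow moves each endpoint by about $\delta$ and produces a displacement of size $\omega(\delta)$. At a first conjugate point on a surface, the derivative of the Jacobi field has reversed its sign. This forces the transported frame to rotate, and a directional kernel detects the rotation (Lemma~\ref{lem:immersion}).
\end{enumerate}

\subsection*{Disclosure of AI use}
This paper, including its proofs, was written by an AI system.

\section{Preliminary Estimates}\label{sec:pre}

We first compare the two metrics along geodesics with equal initial data and along short minimizing geodesics. We then describe how the reference exponential map degenerates. The proofs for this section use standard tools and are in Appendix~\ref{app:pre}.

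\subsection{Conventions}

Throughout, $\|g_2-g_1\|_{C^1(M,g_1)}\le\delta$, where $\|h\|^2_{C^k(M,g_1)}=\sup_M\sum_{l\le k}|\nabla^lh|^2$, and $\delta>0$ is sufficiently small. The positive constants $c,C$ and the smallness threshold depend only on $(M,g_1,x_0)$ and, where they appear, on $r,K,k,\epsilon$. We write $A\asymp B$ for $cB\le A\le CB$. Put
\[
\iota=\operatorname{inj}(M,g_1),\qquad u=d(x_0,\cdot),\qquad E=\exp_{x_0},\qquad E_2=\exp_{x_0}^{g_2}.
\]
The map $E$ is a diffeomorphism from the injectivity domain $\ID=v(\Omega)$ onto $\Omega$.

A minimizing $g_2$-geodesic shows that $D\le C$. The function $D$ is lower semicontinuous, so the pairs $(x,w)$ that realize it form a Borel set with nonempty compact sections. Such a set has a Borel selection \cite[Theorem 18.18]{Kec}, and hence nearest rules exist.

Embed $M$ smoothly in a Euclidean space. This also embeds the bundle $\mathcal H=\operatorname{Hom}(T_{x_0}M,TM)$ over $M$, and $|A-A'|$ denotes the resulting Euclidean distance on $\mathcal H$. On each fiber it is uniformly equivalent to the operator norm distance.

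\subsection{ODE estimates}

The first lemma is the Gr\"onwall argument of \cite[Section 3]{HS}, with its linear rate recorded.

\begin{lemma}\label{lem:ode}
For $w\in T_pM$ in a fixed bounded subset of $TM$, we have $d(\exp^{g_2}_pw,\exp_pw)\le C\delta$. If $p=x_0$, then also $|P_w^{g_2}-P_w|\le C\delta$.
\end{lemma}

Under $C^1$ control the injectivity radius of $g_2$ may be arbitrarily small. The next lemma serves in place of a bound on it.

\begin{lemma}\label{lem:short}
Let $d(p,p')<3\iota/4$, and let $w$ be the initial velocity of a minimizing $g_2$-geodesic $[0,1]\to M$ from $p$ to $p'$. Then $|w-\log_pp'|\le C\delta$. Moreover, $d_{g_2}^2-d^2$ is locally $C\delta$-Lipschitz on $\{d<3\iota/4\}\subset M\times M$.
\end{lemma}

\subsection{The differential of the exponential map and the gap}

Let $\sigma_1(w)\le\dots\le\sigma_n(w)$ be the singular values of $dE_w$. They are Lipschitz on bounded sets, and one of them equals $1$ by the Gauss lemma. Thus $N(x)=1/\sigma_1(v(x))\ge1$.

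\begin{lemma}\label{lem:sigma}
For $|\theta|=1$ and $0\le t\le\tcut(\theta)$, we have $\sigma_1(t\theta)\asymp\min\{1,\tconj(\theta)-t\}$.
\end{lemma}

Integration in polar coordinates then gives the size of $N$ and of $\omega$.

\begin{proposition}\label{prop:omega}
We have $\mu\{N\ge R\}\le CR^{-2}$ for all $R>0$, and
\[
c\delta^2\le\omega(\delta)^2\le C\delta^2\int_{S^{n-1}}\log\frac4{\delta+a(\theta)}\,d\theta\le C'\delta^2\log\frac1\delta .
\]
If $n=2$, the middle inequality can be reversed, with another constant.
\end{proposition}

\section{Connecting geodesics near conjugate points under $C^1$ metric control}\label{sec:geo}

Theorem 4.6 of \cite{HS} says that $D\to0$ locally uniformly on $\Omega$ as $g_2\to g_1$ in $C^2$. The following theorem measures $D$ on all of $\Omega$.

\begin{theorem}\label{thm:geo}
On every closed manifold:
\begin{enumerate}
\item $\mu\{D>\ell\}\le C\delta^2/\ell^2$ for all $\ell>0$.
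\item $\|D\|_{L^2}\le C\omega(\delta)$.
\item For every $k\ge1$ and small $\delta$ there is a diffeomorphism $\phi$, equal to the identity near $x_0$, such that $g_2=\phi^*g_1$ satisfies $\|g_2-g_1\|_{C^k}\le\delta$ and $\|\min\{D,\sqrt\delta\}\|_{L^2}\ge c\,\omega(\delta)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:small} handles displacements below $\sqrt\delta$, and Sections~\ref{sec:excess} and~\ref{sec:volume} handle larger ones. The theorem is proved in Section~\ref{sec:geoproof}.

\subsection{Small displacements}\label{sec:small}

We have no control on the derivative of $E_2$, so we use a fixed point theorem that needs only continuity.

\begin{lemma}\label{lem:brouwer}
On $\Omega$ we have $\min\{D,\sqrt\delta\}\le C\delta N$.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$ and write $v=v(x)$. By Lemma~\ref{lem:ode} and Taylor's formula, for $|\xi|\le\sqrt\delta$,
\[
\log_xE_2(v+\xi)=dE_v\xi+R(\xi),\qquad|R(\xi)|\le C_*\delta,
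\]
with $R$ continuous. Put $\varrho=C_*\delta N(x)$. If $\varrho\ge\sqrt\delta$ there is nothing to prove. Otherwise $\xi\mapsto-(dE_v)^{-1}R(\xi)$ maps the closed ball of radius $\varrho$ into itself. A Brouwer fixed point satisfies $E_2(v+\xi)=x$, so $D(x)\le\varrho$.
\end{proof}

\subsection{Almost minimizing directions}\label{sec:excess}

We next turn a large displacement into a statement about $g_1$ alone. Fix an integer $m\ge2$ with $\diam(M)/m\le\iota/4$, and let $\rho=\iota/(4m)$. The \emph{excess} of a unit vector $\xi\in T_xM$ is
\[
e(x,\xi)=u(\exp_x(-\rho\xi))+\rho-u(x).
\]
It is the extra length needed to reach $x$ along a final segment with direction $\xi$. If $x\in\Omega$ and $u(x)\ge\iota/2$, then $e(x,\nabla u(x))=0$.

\begin{lemma}\label{lem:excess}
There is $\Lambda\ge1$ with the following property. Let $x\in\Omega$, $u(x)\ge\iota/2$, $\Lambda\delta\le s\le1/\Lambda$, and $D(x)>\Lambda s$. Then some unit vector $\xi\in T_xM$ satisfies
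\[
s/\Lambda\le|\xi-\nabla u(x)|\le\Lambda s,\qquad e(x,\xi)\le\Lambda\delta s .
\]
\end{lemma}

The factor $s$ in the bound on the excess is where $C^1$ control is used. The proof relies on the classical reduction to broken geodesics \cite[\S16]{Mil}.

\begin{proof}
The constants in this proof do not depend on $\Lambda$, which is chosen large at the end. For $z=(z_1,\dots,z_{m-1})\in M^{m-1}$, put $z_0=x_0$, $z_m=x$, and
\[
\mathcal E_j(z)=m\sum_{i=1}^md_{g_j}(z_{i-1},z_i)^2,\qquad j=1,2.
\]
Let $\gamma(t)=E(tv(x))$ and $z_i^*=\gamma(i/m)$. By Cauchy--Schwarz, $\mathcal E_1\ge u(x)^2=\mathcal E_1(z^*)$. On the ball of radius $\iota/8$ about $z^*$ in the product metric, consecutive nodes are at most $\iota/2$ apart. There $\mathcal E_1$ is smooth with bounded Hessian, and $\mathcal E_2-\mathcal E_1$ is locally $C\delta$-Lipschitz by Lemma~\ref{lem:short}.

Let $z$ minimize $\mathcal E_2$ on the closed ball of radius $s$ about $z^*$. Suppose that $z$ is an interior point. Join consecutive nodes by minimizing $g_2$-geodesics, each traversed in time $1/m$. This curve has $g_2$-energy $\mathcal E_2(z)$, while any curve with nodes $z'$ has $g_2$-energy at least $\mathcal E_2(z')$. So it is a local minimum of the energy, and hence a $g_2$-geodesic from $x_0$ to $x$. By Lemma~\ref{lem:short}, its initial velocity is $m\log_{x_0}z_1+O(\delta)=v(x)+O(s)$. This contradicts $D(x)>\Lambda s$.

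Therefore $\dist(z,z^*)=s$, and $\mathcal E_2(z)\le\mathcal E_2(z^*)$ gives
\begin{equation}\label{eq:energy}
0\le\mathcal E_1(z)-u(x)^2\le C\delta s.
\end{equation}
Move from $z$ a distance $h=\sqrt{\delta s}$ in the direction of $-\nabla\mathcal E_1(z)$. Since $\mathcal E_1\ge u(x)^2$, we get $h|\nabla\mathcal E_1(z)|\le C\delta s+Ch^2$. Thus $|\nabla\mathcal E_1(z)|\le Ch$.

Let $\eta:[0,1]\to M$ be the broken $g_1$-geodesic with nodes $z$. The components of $\nabla\mathcal E_1(z)$ are $-2$ times the jumps of $\dot\eta$, so these jumps are $O(h)$. Follow $\eta$ and $\gamma$ backward from $x$. The geodesic flow of $g_1$ is Lipschitz on bounded sets, so
\[
s=\dist(z,z^*)\le C\bigl(|\dot\eta(1)-\dot\gamma(1)|+h\bigr).
\]
Also $|\dot\eta(1)-\dot\gamma(1)|=m|\log_xz_{m-1}-\log_xz^*_{m-1}|\le Cs$.

The speeds of the $m$ segments of $\eta$ differ by $O(h)$, and their root mean square is $\mathcal E_1(z)^{1/2}=u(x)+O(\delta s)$. Hence $|\dot\eta(1)|=u(x)+O(h)$. For $\xi=\dot\eta(1)/|\dot\eta(1)|$ this gives
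\[
|\dot\eta(1)-\dot\gamma(1)|=u(x)|\xi-\nabla u(x)|+O(h).
\]
Since $h\le s/\sqrt\Lambda$, we conclude that $|\xi-\nabla u(x)|\asymp s$ for large $\Lambda$.

Finally, the last segment of $\eta$ has length at least $\rho$, so it contains $\exp_x(-\rho\xi)$. By \eqref{eq:energy},
\[
u(x)+e(x,\xi)\le\operatorname{length}(\eta)\le\mathcal E_1(z)^{1/2}\le u(x)+C\delta s.\qedhere
\]
\end{proof}

\subsection{The volume of the exceptional set}\label{sec:volume}

The following proposition is the central estimate of the paper.

\begin{proposition}\label{prop:key}
There is $\ell_0>0$ such that, for $\sqrt\delta\le\ell\le\ell_0$,
\[
\mu\{D>\ell\}\le C\,\frac{\delta^2}{\ell^4}\,\mu\{N\ge c/\ell\}.
\]
\end{proposition}

Its proof has two further ingredients. The first is the theorem of Itoh and Tanaka \cite{IT}: on a smooth closed Riemannian manifold, $\tcut$ is a Lipschitz function on the unit sphere of $T_{x_0}M$. The second is an approximate version of the fact that a concave function has a two-dimensional superdifferential only on a set of codimension two \cite{Zaj,AAC}. Compare \cite[Theorem 2.1]{CDM} for codimension one.

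\begin{lemma}\label{lem:triangle}
Let $S$ be a subset of a unit cube in $\R^n$, let $U:S\to\R$, and let $B\ge1$ and $0<\tau\le1$. Suppose that for each $X\in S$ there are vectors $q_0,q_1,q_2$ of norm at most $B$, forming a triangle of area at least $1/B$, such that
\[
U(X')\le U(X)+q_j\cdot(X'-X)+B|X'-X|^2+B\tau\qquad(X'\in S,\ j=0,1,2).
\]
Then $S$ has outer Lebesgue measure at most $C(n,B)\tau^2$.
\end{lemma}

The proof splits $S$ into boundedly many parts, on each of which $n-2$ coordinates determine the other two up to $O(\tau)$. It is given in Appendix~\ref{app:geo}.

\begin{proof}[Proof of Proposition \ref{prop:key}]
Let $S=\{D>\ell\}$.

\emph{Step 1: three directions.} Lemma~\ref{lem:brouwer} gives $N\ge c\delta^{-1/2}$ on $S$. Since $N$ is bounded on $B(x_0,\iota/2)$,
\begin{equation}\label{eq:onS}
u(x)\ge\iota/2,\qquad\sigma_1(v(x))\le C\ell\qquad(x\in S).
\end{equation}
For $x\in S$, put $\xi_0=\nabla u(x)$, and apply Lemma~\ref{lem:excess} with $s=\ell/\Lambda$ and with $s=\ell/(2\Lambda^3)$. Both values are allowed, because $\ell\ge\sqrt\delta$ and $\delta$ is small. The first vector obtained is at least $\ell/\Lambda^2$ from $\xi_0$, and the second is at most $\ell/(2\Lambda^2)$ from it. So we have unit vectors $\xi_0,\xi_1,\xi_2\in T_xM$ with
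\begin{equation}\label{eq:three}
|\xi_i-\xi_j|\asymp\ell\quad(i\ne j),\qquad e(x,\xi_j)\le C\delta\ell.
\end{equation}

\emph{Step 2: localization.} Fix $x_*\in S$, and let $v_*=v(x_*)$ and $S_*=\{x\in S:|v(x)-v_*|\le\ell\}$. By the Gauss lemma, $dE_{v_*}$ maps $v_*^\perp$ to $\nabla u(x_*)^\perp$. Let $\lambda_1,\dots,\lambda_{n-1}$ be the singular values of this restriction. Take normal coordinates $(t,y)\in\R\times\R^{n-1}$ at $x_*$, with $\partial_t=\nabla u(x_*)$ and with the $y$-axes along the corresponding left singular vectors. Taylor's formula for $E$ at $v_*$ gives
\begin{equation}\label{eq:box}
|t|\le C\ell,\qquad|y_i|\le C\ell(\lambda_i+\ell)\qquad\text{on }S_*.
\end{equation}
On $S_*$ the metric coefficients are Euclidean up to $O(\ell^2)$, and the Christoffel symbols are $O(\ell)$. The vector $\xi_0=dE_v(v/|v|)$ is a smooth function of $v=v(x)$. Hence $\xi_j=\partial_t+O(\ell)$ for all $x\in S_*$ and $j=0,1,2$.

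\emph{Step 3: upper barriers.} For $x\in S_*$, let $b_j=\exp_x(-\rho\xi_j)$ and $\psi_j=u(b_j)+d(b_j,\cdot)$. Then $u\le\psi_j$, and $\psi_j(x)\le u(x)+C\delta\ell$ by \eqref{eq:three}. On $B(x,\rho/2)$ the function $\psi_j$ is smooth, with uniformly bounded derivatives up to order three. Its gradient at $x$ is $\xi_j$, and its Riemannian Hessian at $x$ annihilates $\xi_j$. So within distance $C\ell$ of $x_*$, its coordinate Hessian is bounded and its $t$-row is $O(\ell)$.

Define $q_j=(\alpha_j,\beta_j)\in\R\times\R^{n-1}$ by
\[
d\psi_j(x)=(1+\ell^2\alpha_j)\,dt+\ell\,\beta_j\cdot dy .
\]
For $x'\in S_*$ with $x'-x=(\Delta t,\Delta y)$, Taylor's formula gives
\begin{equation}\label{eq:barrier}
u(x')\le u(x)+\Delta t+\ell^2\alpha_j\Delta t+\ell\beta_j\cdot\Delta y+C\bigl(\ell(\Delta t)^2+|\Delta y|^2+\delta\ell\bigr).
\end{equation}

Since $d\psi_j(x)=dt+O(\ell)$, we have $|\beta_j|\le C$ and $\ell^2\alpha_j=O(\ell)$. The identity $|d\psi_j(x)|=1$ reads
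\[
(1+\ell^2\alpha_j)^2+\ell^2|\beta_j|^2+\bigl(g_1^{tt}(x)-1\bigr)+O(\ell^3)=1.
\]
It shows first that $|\alpha_j|\le C$, and then that
\[
2\alpha_j+|\beta_j|^2=\ell^{-2}\bigl(1-g_1^{tt}(x)\bigr)+O(\ell).
\]
The main term on the right does not depend on $j$. Thus $q_0,q_1,q_2$ lie within $O(\ell)$ of one translate, in the $\alpha$-direction, of the paraboloid $2\alpha+|\beta|^2=0$. By \eqref{eq:three}, $|\beta_i-\beta_j|\ge c$ for $i\neq j$. No three distinct points of the paraboloid are collinear. By compactness, the triangle $q_0q_1q_2$ has area at least $c$ once $\ell_0$ is small.

\emph{Step 4: rescaling.} Put $X=(t/\ell,\,y/\ell^2)$ and $U=(u-t)/\ell^3$. Dividing \eqref{eq:barrier} by $\ell^3$ gives
\[
U(X')\le U(X)+q_j\cdot(X'-X)+C|X'-X|^2+C\delta/\ell^2 .
\]
By \eqref{eq:box}, the rescaled set $S_*$ is covered by $C\prod_i(1+\lambda_i/\ell)$ unit cubes. Apply Lemma~\ref{lem:triangle} in each, with $\tau=\delta/\ell^2\le1$. Scaling back multiplies volumes by $\ell^{2n-1}$, so
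\begin{equation}\label{eq:local}
\mu(S_*)\le C\,\frac{\delta^2}{\ell^4}\,\ell^n\prod_{i=1}^{n}\bigl(\sigma_i(v_*)+\ell\bigr).
\end{equation}

\emph{Step 5: summation.} By the Itoh--Tanaka theorem, the function $w\mapsto\tcut(w/|w|)-|w|$ is Lipschitz on $\{|w|\ge\iota/4\}$, say with constant $L$. It is positive at $v_*$. So it exceeds $\ell$ on the ball $W_*$ of radius $\ell$ centered at $v_*-(L+1)\ell\,v_*/|v_*|$. Hence $W_*\subset\ID$, and $\sigma_1\ge c\ell$ on $W_*$ by Lemma~\ref{lem:sigma}. For $w\in W_*$, the Lipschitz continuity of the singular values and \eqref{eq:onS} give
\[
\sigma_i(v_*)+\ell\le\sigma_i(w)+C\ell\le C\sigma_i(w),\qquad\sigma_1(w)\le C\ell.
\]
Since $\mu(E(W_*))=\int_{W_*}\sigma_1\cdots\sigma_n$, estimate \eqref{eq:local} becomes
\[
\mu(S_*)\le C\delta^2\ell^{-4}\mu(E(W_*)),\qquad E(W_*)\subset\{N\ge c/\ell\}.
\]
Let $v_*$ range over a maximal $\ell$-separated subset of $v(S)$. The sets $S_*$ cover $S$, the balls $W_*$ have bounded overlap, and $E$ is injective on $\ID$. Summing proves the proposition.
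\end{proof}

\subsection{The displacement from above and from below}\label{sec:geoproof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
(1) If $\ell\le\sqrt\delta$, Lemma~\ref{lem:brouwer} gives $\{D>\ell\}\subset\{N\ge c\ell/\delta\}$, and Proposition~\ref{prop:omega} applies. If $\sqrt\delta\le\ell\le\ell_0$, combine Propositions~\ref{prop:key} and~\ref{prop:omega}. The case $\ell>\ell_0$ follows from the case $\ell=\ell_0$, because $D\le C$.

(2) We have
\[
\|D\|_{L^2}^2=\int_M\min\{D,\sqrt\delta\}^2\,d\mu+\int_{\sqrt\delta}^\infty2\ell\,\mu\{D>\ell\}\,d\ell.
\]
The first term is at most $C\omega(\delta)^2$ by Lemma~\ref{lem:brouwer}. In the second, the range $\ell\ge\ell_0$ contributes at most $C\delta^2\le C\omega(\delta)^2$, by (1) and $D\le C$. By Proposition~\ref{prop:key} and Fubini's theorem, the rest is at most
\[
C\delta^2\int_{\sqrt\delta}^\infty\mu\{N\ge c/\ell\}\,\frac{d\ell}{\ell^3}
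=\frac{C\delta^2}2\int_M\min\Bigl\{\frac1\delta,\frac{N^2}{c^2}\Bigr\}\,d\mu\le C'\omega(\delta)^2.
\]

(3) Choose finitely many smooth vector fields $X_i$ that vanish near $x_0$ and span $T_xM$ whenever $u(x)\ge\iota/2$. Let $\phi_i$ be the flow of $X_i$ at time $\lambda\delta$. We fix $\lambda=\lambda(k)>0$ so that $\|\phi_i^*g_1-g_1\|_{C^k}\le\delta$ for all small $\delta$. The map $\phi_i$ is an isometry from $\phi_i^*g_1$ to $g_1$ and is the identity near $x_0$. So the displacement of $\phi_i^*g_1$ is
\[
D_i(x)=\min\{|w-v(x)|:\ E(w)=\phi_i(x)\}.
\]

Let $x\in\Omega$ with $u(x)\ge\iota/2$, and write $v=v(x)$. Choose a unit vector $\nu\in T_xM$ with $|(dE_v)^*\nu|=1/N(x)$, and then $i$ with $|\langle X_i(x),\nu\rangle|\ge c$. Suppose that $D_i(x)\le\sqrt\delta$, and let $w$ realize it. Applying $\log_x$ to $E(w)=\phi_i(x)$ gives
\[
dE_v(w-v)+O(D_i(x)^2)=\lambda\delta X_i(x)+O(\delta^2).
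\]
Pairing with $\nu$ gives $c\delta\le D_i(x)/N(x)+CD_i(x)^2$. One of the two terms is at least $c\delta/2$. In all cases, therefore,
\[
\max_i\min\{D_i,\sqrt\delta\}\ge c\min\{\delta N,\sqrt\delta\}\qquad\text{on }\Omega\cap\{u\ge\iota/2\}.
\]
This set contributes at least $c\delta^2$ to $\omega(\delta)^2$, and its complement at most $C\delta^2$. So it carries a fixed fraction of $\omega(\delta)^2$, and one of the $\phi_i$ has the required property.
\end{proof}

\section{The optimal modulus for the parallel transport convolution}\label{sec:conv}

We now compare the change in the convolution with the displacement. The upper bound is direct. For the lower bound we must show that the displacement is visible in the output.

\subsection{From displacement to an upper bound}

\begin{theorem}\label{thm:upper}
For a nearest rule, $\|T_{g_2}f-T_{g_1}f\|_{L^2}\le C\omega(\delta)\|f\|_{L^1}$. In particular, $\Mod_k(\delta)\le C\omega(\delta)$ for every $k\ge1$.
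\end{theorem}

Let $\mathcal O\subset\mathcal H$ be the compact bundle of linear $g_1$-isometries $T_{x_0}M\to T_xM$, $x\in M$. For $A$ in the fiber $\mathcal O_x$, put
\begin{equation}\label{eq:F}
F_f(A)=\int_{B(x,r)}f(y)\widehat K(A^{-1}\log_xy)\,d\mu(y)
=\int_{|\zeta|<r}\widehat K(\zeta)f(\exp_xA\zeta)\,\mathcal J_x(A\zeta)\,d\zeta,
\end{equation}
where $\mathcal J_x$ is the Jacobian of $\exp_x$. Then $T_{g_1}f(x)=F_f(P_{v(x)})$. The second formula shows that $F_f$ is smooth on $\mathcal O$ when $f$ is smooth.

\begin{lemma}\label{lem:frame}
For every rule, every $x\in\Omega$, and every $A\in\mathcal O_x$,
\[
|T_{g_2}f(x)-F_f(A)|\le C\|f\|_{L^1}\bigl(\delta+|P^{g_2}_{w(x)}-A|\bigr).
\]
\end{lemma}

\begin{proof}
The map $P=P^{g_2}_{w(x)}$ is a $g_2$-isometry, so its inverse is bounded and $\|P^{-1}-A^{-1}\|\le C|P-A|$. Let $y\in B(x,r)$. By Lemmas~\ref{lem:ode} and~\ref{lem:short}, the points $E_2(P^{-1}\log^{g_2}_xy)$ and $E(A^{-1}\log_xy)$ are at most $C(\delta+|P-A|)$ apart. It remains to use that $K$ is bounded and Lipschitz, and that $d\mu_{g_2}/d\mu=1+O(\delta)$.
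\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The map $w\mapsto P_w$ is smooth and $|w(x)|\le C$. So Lemma~\ref{lem:ode} gives $|P^{g_2}_{w(x)}-P_{v(x)}|\le C(\delta+D(x))$. Apply Lemma~\ref{lem:frame} with $A=P_{v(x)}$, and then Theorem~\ref{thm:geo}(2) and $\delta\le C\omega(\delta)$.
\end{proof}

\subsection{From displacement to a lower bound}

We use the following condition on $(M,g_1,x_0)$.
\begin{quote}
(H) If $v\in\overline{\ID}$ and $J\not\equiv0$ is a Jacobi field along $t\mapsto E(tv)$ with $J(0)=J(1)=0$, then $J'(1)\ne P_vJ'(0)$.
\end{quote}
These geodesics minimize, so no nonzero Jacobi field vanishing at $0$ has a zero in $(0,1)$. On a surface, $J$ is a scalar function times a parallel normal field, and the derivatives of this function at $0$ and $1$ have opposite signs. On a locally symmetric space, the Jacobi equation decouples into scalar equations with constant coefficients in a parallel frame. Each component of $J$ is then a multiple of $\sin\pi t$, so $J'(1)=-P_vJ'(0)$. Thus (H) holds in both cases.

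\begin{theorem}\label{thm:lower}
Let $K$ be directional and $k\ge1$.
\begin{enumerate}
\item If \textup{(H)} holds, there is $\epsilon_0>0$ such that $\Mod_k(\delta)\ge c\,\omega(\delta)$ for every $\epsilon$-admissible rule with $0<\epsilon\le\epsilon_0$.
\item On $S^2\times\mathbb T^{n-2}$, every rule has $\Mod_k(\delta)\ge c\,\delta\sqrt{\log(1/\delta)}$.
\end{enumerate}
\end{theorem}

The proof uses the following lemma, by which the endpoint of a geodesic and finitely many outputs locally determine its initial velocity.

\begin{lemma}\label{lem:immersion}
Let $K$ be directional and assume \textup{(H)}. There are a finite set $\mathcal G\subset C^\infty(M)$ and $0<\epsilon_0\le\iota/2$ such that, for $v\in\overline{\ID}$ and $|w-v|\le\epsilon_0$,
\[
c|w-v|\le d(E(w),E(v))+\sum_{f\in\mathcal G}|F_f(P_w)-F_f(P_v)|.
\]
\end{lemma}

\begin{proof}
Let $v\in\overline{\ID}$ and $x=E(v)$, and let $\xi$ be a unit vector with $dE_v\xi=0$. The velocity of $s\mapsto P_{v+s\xi}$ at $s=0$ is tangent to the fiber $\mathcal O_x$. It therefore equals $P_vZ$ for a skew-symmetric $Z$. Let $J$ be the Jacobi field with $J(0)=0$ and $J'(0)=\xi$, so that $J(1)=0$. The final velocity of $t\mapsto E(tw)$ is $P_ww$. Differentiating it at $v$ in the direction $\xi$ gives
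\[
J'(1)=P_vZv+P_v\xi.
\]
By (H), $Z\ne0$.

By \eqref{eq:F}, the derivative of $w\mapsto F_f(P_w)$ at $v$ in the direction $\xi$ is
\[
\frac d{ds}\Big|_{s=0}\int\widehat K(\zeta)\,\varphi(e^{sZ}\zeta)\,d\zeta,\qquad\varphi(\zeta)=f(\exp_xP_v\zeta)\,\mathcal J_x(P_v\zeta).
\]
Every smooth $\varphi$ with compact support in $\{|\zeta|<r\}$ arises from a smooth $f$. Suppose that the derivative vanishes for all such $\varphi$. Applying this to the functions $\varphi\circ e^{sZ}$ shows that the integral does not depend on $s$. Then $\widehat K$ is invariant under the infinite group $\{e^{sZ}\}$, which is excluded. So some smooth $f$ has a nonzero derivative.

The pairs $(v,\xi)$ considered form a compact set, so a finite set $\mathcal G$ of functions serves for all of them. The map $w\mapsto\bigl(E(w),(F_f(P_w))_{f\in\mathcal G}\bigr)$ then has injective differential at every point of the compact set $\overline{\ID}$. Taylor's formula gives the inequality.
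\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(1) Let $g_2=\phi^*g_1$ be given by Theorem~\ref{thm:geo}(3). Suppose that $D(x)\le\epsilon$, so that $w=w(x)$ satisfies $|w-v(x)|\le\epsilon_0$. Let $A\in\mathcal O_x$ be the orthogonal factor in the polar decomposition of $P_w^{g_2}$. Since $P_w^{g_2}$ is a $g_2$-isometry, $|A-P_w^{g_2}|\le C\delta$. By Lemma~\ref{lem:ode}, also $|A-P_w|\le C\delta$ and $d(E(w),x)\le C\delta$. Lemma~\ref{lem:frame} and the smoothness of $F_f$ give $T_{g_2}f(x)=F_f(P_w)+O(\delta)$ for $f\in\mathcal G$. By Lemma~\ref{lem:immersion},
\[
cD(x)\le c|w-v(x)|\le C\delta+\sum_{f\in\mathcal G}|T_{g_2}f(x)-T_{g_1}f(x)|.
\]
The set $\{D>\epsilon\}$ has volume $O(\delta^2)$ by Theorem~\ref{thm:geo}(1), so it contributes $O(\delta^{3/2})$ to the $L^2$ norm of $\min\{D,\sqrt\delta\}$. We conclude that
\begin{equation}\label{eq:lower}
c\,\omega(\delta)\le C\delta+\sum_{f\in\mathcal G}\|T_{g_2}f-T_{g_1}f\|_{L^2}.
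\end{equation}

It remains to show that $\Mod_k(\delta)\ge c\delta$. Take $g_2=(1+\delta/n)g_1$, which has the same connection and the same minimizing geodesics as $g_1$. If $u(x)<\iota/2$, admissibility gives $|w(x)|<\iota$, and so $w(x)=v(x)$. Thus $T_{g_2}K=(1+\delta/n)^{n/2}T_{g_1}K$ on $B(x_0,\iota/2)$. The function $T_{g_1}K$ is continuous there and equals $\int K^2d\mu>0$ at $x_0$. This proves (1).

(2) Let $p,p'\in S^2$ with $p'\ne\pm p$. All geodesics from $p$ to $p'$ lie on one great circle, whose holonomy is trivial. A flat torus also has trivial holonomy. So for $g_2=\phi^*g_1$ and almost every $x$, all $g_2$-geodesics from $x_0$ to $x$ give the same parallel transport. Hence $T_{g_2}$ does not depend on the rule, and \eqref{eq:lower} holds for every rule.

Let $\varrho\in(0,\pi)$ be the distance from the base point in the factor $S^2$. Then $N=\varrho/\sin\varrho$, and
\[
\omega(\delta)^2\asymp\int_0^\pi\min\Bigl\{\frac{\delta^2\varrho^2}{\sin^2\varrho},\delta\Bigr\}\sin\varrho\,d\varrho\asymp\delta^2\log\frac1\delta.
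\]
The term $C\delta$ in \eqref{eq:lower} is therefore negligible for small $\delta$.
\end{proof}

Together with Proposition~\ref{prop:omega}, Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Theorem~\ref{thm:main}.

\section{Stability rates on surfaces}\label{sec:surf}

On a surface the two bounds always match, and $\omega$ is determined by the gap. We now identify rates that occur.

\begin{theorem}\label{thm:surf}
Let $n=2$ and $k\ge1$, let $K$ be directional, and use a nearest rule. Then \eqref{eq:surf} holds. Moreover:
\begin{enumerate}
\item $\Mod_k(\delta)=O(\delta)$ if and only if $\int_{S^1}\log(1/a)\,d\theta<\infty$.
\item If $\{a=0\}$ has positive measure, then $\Mod_k(\delta)\asymp\delta\sqrt{\log(1/\delta)}$. Otherwise $\Mod_k(\delta)=o(\delta\sqrt{\log(1/\delta)})$. Every closed surface has a metric and a base point of the first kind.
\item Let $g_1$ be real-analytic. If $\operatorname{Cut}(x_0)$ is a single point, then $\Mod_k(\delta)\asymp\delta\sqrt{\log(1/\delta)}$. Otherwise $\Mod_k(\delta)\asymp\delta$.
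\item For each $0<\beta<\frac12$ there are a smooth metric on $S^2$ and a base point with $\Mod_k(\delta)\asymp\delta(\log(1/\delta))^\beta$.
\end{enumerate}
\end{theorem}

Parts (3) and (4) need a lower bound for the gap. It is classical that $\tconj$ is stationary in a direction whose cut point is conjugate; see Myers \cite{Mye}. The following quantitative form is proved in Appendix~\ref{app:surf}.

\begin{lemma}\label{lem:cusp}
On a surface, $\tconj$ is smooth where it is finite, and analytic there if $g_1$ is analytic. If $a(\theta)<1$, then $\tconj'(\theta)^2\le Ca(\theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:surf}]
Formula \eqref{eq:surf} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:omega}. Part (1) follows by monotone convergence.

(2) By dominated convergence, the integral in \eqref{eq:surf}, divided by $\log(1/\delta)$, tends to the measure of $\{a=0\}$. For the examples, let $x_0$ be the north pole of the round sphere and $\varrho$ the distance from it. Replace a small disc centered on the equator by any compact connected surface with one boundary circle. Extend the metric and $\varrho$ smoothly over the new piece, keeping them unchanged on a collar of the circle. Then multiply the metric on the new piece by a function that is at least $1$, equals $1$ near the circle, and is large off the collar. This makes $\varrho$ a $1$-Lipschitz function. Each meridian that misses the closed disc therefore minimizes up to the south pole, which is conjugate along it. So $a=0$ on an arc.

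(3) If the cut locus is one point, all geodesics from $x_0$ reach it at the same time. It is then conjugate along each of them, so $a\equiv0$.

Suppose that it is not one point, and let $a(\theta_0)=0$. Assume that $\tconj$ equals a constant $t_0$ near $\theta_0$. Then $\theta\mapsto E(t_0\theta)$ is constant near $\theta_0$, and by analyticity on the whole circle. Its value is at distance $t_0$ from $x_0$, because $a(\theta_0)=0$. It is therefore the cut point in every direction, a contradiction. So $\tconj'$ vanishes to finite order at $\theta_0$, and Lemma~\ref{lem:cusp} gives $a(\theta)\ge c|\theta-\theta_0|^q$ near $\theta_0$, for some $q$. Since $a$ is continuous and the circle is compact, $\log(1/a)$ is integrable.

(4) We prescribe a field of geodesics by gluing, in the spirit of Gluck and Singer \cite{GS}. Let $q=1/(1-2\beta)>1$ and
\[
R(\theta)=1+\exp(-|\sin\theta|^{-q}),
\]
with $R=1$ where $\sin\theta=0$. This function is smooth and $\pi$-periodic. Hence $\Gamma(\theta)=\int_0^\theta R(s)(-\sin s,\cos s)\,ds$ is a closed convex curve with radius of curvature $R$. Let $Q$ be the flat domain that it bounds. Near $\Gamma$, in the coordinates $(t,\theta)\mapsto\Gamma(\theta)-(t-1)(\cos\theta,\sin\theta)$, the flat metric is $dt^2+(R(\theta)+1-t)^2d\theta^2$.

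Glue to $Q$ the disc $\{0\le t\le1\}$ with a metric $dt^2+j(t,\theta)^2d\theta^2$. Here $j$ is smooth, is positive for $t>0$, equals $t$ near $t=0$, and equals $R+1-t$ near $t=1$. The result is a smooth sphere. Let $x_0$ be the center of the disc. The geodesics from $x_0$ are the radii, continued by the inner normals of $\Gamma$, and $u=1+\dist(\cdot,\Gamma)$ on $Q$.

Blaschke's rolling theorem \cite{Bla} says that a closed convex curve of curvature at most $1$ encloses every unit disc tangent to it from inside. So $\tcut\ge2$, and each inner normal stays in $Q$ for a length at least $2>R$. Hence $\tconj=1+R$. With Lemma~\ref{lem:cusp} we get $cR'^2\le a\le R-1$, and so
\[
|\sin\theta|^{-q}\le\log\frac1{a(\theta)}\le2|\sin\theta|^{-q}+2\log\frac1{|\cos\theta|}+C.
\]
Put $L=\log(1/\delta)$. Since $\log\frac4{\delta+a}=\min\{L,\log(1/a)\}+O(1)$, the integral in \eqref{eq:surf} is comparable to
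\[
\int_0^{2\pi}\min\{L,|\sin\theta|^{-q}\}\,d\theta\asymp L^{1-1/q}=L^{2\beta}.\qedhere
\]
\end{proof}

\begin{Remark}
On an ellipsoid with three distinct axes, the cut locus of an umbilic is the opposite umbilic, and that of any other point is a nondegenerate arc \cite{IK}. So the convolution is Lipschitz stable at every base point except the four umbilics.

Formula \eqref{eq:surf} is special to surfaces. On the round $S^n$ with $n\ge3$ the gap vanishes identically, but $N=\varrho/\sin\varrho$ is square integrable, so $\Mod_k(\delta)\asymp\delta$.
\end{Remark}

\section{Conclusion}

For Lipschitz kernels, the continuity theorem of Huang and Stump can be strengthened to the rate $\delta\sqrt{\log(1/\delta)}$, using only one derivative of the metric. No better rate holds on all manifolds of a given dimension, whatever geodesics are chosen and however many derivatives are controlled. The loss comes from geodesics that minimize up to, or almost up to, a conjugate point. The rest of the cut locus causes no loss.

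For an individual metric, $\omega$ is always the exact modulus of the connecting geodesics. We have shown that it is the exact modulus of the convolution under (H), which holds on all surfaces and all locally symmetric spaces. When (H) fails we prove only the upper bound. Our constants are not explicit, since they involve the Lipschitz constant of the cut time and higher derivatives of $g_1$. Whether the constant in the universal rate can be bounded by curvature, diameter, and injectivity radius alone is left open.

\appendix

\section{Proofs for Section~\ref{sec:pre}}\label{app:pre}

\subsection{Proof of Lemma \ref{lem:ode}}
The equations $\ddot\gamma=-\Gamma^g(\dot\gamma,\dot\gamma)$ and $\dot A=-\Gamma^g(\dot\gamma,A)$ define a vector field $V_g$ on $TM\oplus\mathcal H$. Its flow preserves the $g$-norms of $\dot\gamma$ and of the columns of $A$. So the trajectories in question stay in a fixed compact set for both metrics. The tensor $\Gamma^{g_2}-\Gamma^{g_1}$ is a sum of contractions of $g_2^{-1}$ with $\nabla(g_2-g_1)$. Hence $|V_{g_2}-V_{g_1}|\le C\delta$ on this compact set. The smooth field $V_{g_1}$ is Lipschitz there for the ambient Euclidean distance. The distance $h(t)$ between two trajectories with the same initial value thus satisfies $h(t)\le C\delta+C\int_0^th$ on $[0,1]$. Gr\"onwall's inequality gives $h(1)\le C\delta$. \qed

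\subsection{Proof of Lemma \ref{lem:short}}
The two metrics agree up to a factor $1+O(\delta)$, so $|w|\le(1+C\delta)d(p,p')\le4\iota/5$. By Lemma~\ref{lem:ode}, $d(\exp_pw,p')\le C\delta$. The differential of $\log_p$ is bounded on $B(p,9\iota/10)$, uniformly in $p$. Hence $|w-\log_pp'|\le C\delta$.

The function $d_{g_2}^2$ is Lipschitz, and $d^2$ is smooth on $\{d<3\iota/4\}$. Let $(p,p')$ be a point of this set where $d_{g_2}^2$ is differentiable. By the first variation formula, the differential of $d_{g_2}^2-d^2$ in $p$ is $-2g_2(w,\cdot)+2g_1(\log_pp',\cdot)$, which is $O(\delta)$. By symmetry the same bound holds in $p'$. A Lipschitz function whose differential is $O(\delta)$ almost everywhere is locally $C\delta$-Lipschitz. \qed

\subsection{Proof of Lemma \ref{lem:sigma}}
We have $\sigma_1\le1$, and $\sigma_1(\tconj\theta)=0$ when $\tconj$ is finite. The upper bound follows from the Lipschitz continuity of $\sigma_1$. For $t\le\iota/2$ the lower bound follows from compactness.

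Let $\iota/2\le t\le\tcut$ with $t<\tconj$, and put $s=\min\{1,\tconj-t\}$. We use Green's Riccati comparison \cite{Gre}. In a parallel frame of the normal bundle, let $Y''+\mathcal RY=0$ be the Jacobi equation, with $Y(0)=0$ and $Y'(0)=I$. Then $dE_{t\theta}=Y(t)/t$ on $\theta^\perp$. On $(0,\tconj)$ the matrix $B=Y'Y^{-1}$ is symmetric and satisfies $B'+B^2+\mathcal R=0$.

Choose $\kappa>0$ with $\|\mathcal R\|\le\kappa^2$. For a fixed unit vector $\xi$, the function $b=\langle B\xi,\xi\rangle$ satisfies $b'\le\kappa^2-b^2$. It is finite on $(0,t+s)$, so comparison in both directions of time gives
\[
-\kappa\coth(\kappa s)\le b(t)\le\kappa\coth(\kappa t).
\]
Thus $\|B(t)\|\le C/s$. Solving the Jacobi equation backward from $t\le\diam M$ gives $|Y(t)\xi|+|Y'(t)\xi|\ge c$. Since $Y'=BY$, it follows that $|Y(t)\xi|\ge cs$. \qed

\subsection{Proof of Proposition \ref{prop:omega}}
In polar coordinates, $d\mu=\sigma_1\cdots\sigma_n\,t^{n-1}\,dt\,d\theta$, and $\sigma_2\cdots\sigma_n\,t^{n-1}\le C$. For the first claim we may assume that $R$ is large. By Lemma~\ref{lem:sigma}, the condition $\sigma_1(t\theta)\le1/R$ confines $t$ to an interval of length $C/R$. Where it holds, the density is at most $C/R$. This gives $\mu\{N\ge R\}\le CR^{-2}$.

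The bound $\omega(\delta)\ge c\delta$ follows from $N\ge1$. Put $s=\tcut(\theta)-t\in[0,\diam M]$. Lemma~\ref{lem:sigma} gives $\sigma_1\asymp a+s$, so
\[
\omega(\delta)^2=\delta^2\int_\Omega\frac{d\mu}{\max\{\sigma_1^2,\delta\}}
\asymp\delta^2\int_{S^{n-1}}\int_0^{\tcut}\frac{a+s}{(a+s)^2+\delta}\,\sigma_2\cdots\sigma_n\,t^{n-1}\,ds\,d\theta.
\]
For fixed $b>0$, uniformly in $0\le a\le1$ and $0<\delta\le1$,
\[
\int_0^b\frac{(a+s)\,ds}{(a+s)^2+\delta}=\frac12\log\Bigl(1+\frac{2ab+b^2}{a^2+\delta}\Bigr)\asymp\log\frac4{a+\delta},
\]
because $\frac12(a+\delta)^2\le a^2+\delta\le a+\delta$. Taking $b=\diam M$ gives the upper bounds. If $n=2$ and $s\le\iota/2$, then $\sigma_2\ge1$ and $t\ge\iota/2$. Taking $b=\iota/2$ gives the reverse inequality. \qed

\section{Proofs for Section~\ref{sec:geo}}\label{app:geo}

\subsection{Proof of Lemma \ref{lem:triangle}}
In this proof the constants depend only on $n$ and $B$. We may assume that the cube is $[0,1]^n$. Put $V(X)=U(X)-B|X|^2$, and let $\Delta_X$ be the solid triangle with vertices $q_j-2BX$. The hypothesis gives
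\begin{equation}\label{eq:concave}
V(X')\le V(X)+p\cdot(X'-X)+B\tau\qquad(X,X'\in S,\ p\in\Delta_X).
\end{equation}

The triangles lie in a ball of radius $C$ and have area at least $1/B$. So the projection of $\Delta_X$ to some coordinate $2$-plane has area at least $c$. Its perimeter is bounded, so it contains a closed disc of a fixed radius $2\alpha>0$. It then contains the closed disc of radius $\alpha$ about a point $b\in\alpha\mathbb Z^2$. Sort the points of $S$ by the plane and by $b$. There are at most $C$ classes.

Let $X,X'$ belong to one class, and write $X'-X=h+h^\perp$ with $h$ in the plane and $h^\perp$ orthogonal to it. If $h\ne0$, choose $p\in\Delta_X$ and $p'\in\Delta_{X'}$ with projections $b-\alpha h/|h|$ and $b+\alpha h/|h|$. Adding the two instances of \eqref{eq:concave} gives
\[
0\le(p-p')\cdot(X'-X)+2B\tau\le-2\alpha|h|+C|h^\perp|+2B\tau.
\]
Hence $|h|\le C(|h^\perp|+\tau)$. Cover the range of the other $n-2$ coordinates by $C\tau^{2-n}$ cubes of side $\tau$. The part of the class above each cube has diameter at most $C\tau$. So the class has outer measure at most $C\tau^{2-n}\tau^n=C\tau^2$. \qed

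\section{Proofs for Section~\ref{sec:surf}}\label{app:surf}

\subsection{Proof of Lemma \ref{lem:cusp}}
Let $\gamma_\theta(t)=E(t\theta)$. Write $\partial_\theta\gamma_\theta=j\nu$, where $\nu$ is the parallel unit normal, so that $\nabla_\theta\dot\gamma_\theta=j_t\nu$. The function $j(t,\theta)$ solves the scalar Jacobi equation with $j=0$ and $j_t=1$ at $t=0$. Hence $j^2+j_t^2\ge c$ for $t\le\diam M+1$. The time $\tconj$ is the first positive zero of $j$, and this zero is simple. The implicit function theorem gives the asserted regularity, together with $\tconj'=-j_\theta/j_t$.

Fix $\theta_0$, and let $t_0=\tcut(\theta_0)$ and $x=\gamma_{\theta_0}(t_0)$. Let $\eta(y)=\exp_x(y\nu)$ be the perpendicular geodesic through $x$. By the implicit function theorem there are smooth functions $t(\theta)$ and $y(\theta)$ with
\[
\gamma_\theta(t(\theta))=\eta(y(\theta)),\qquad t(\theta_0)=t_0,\quad y(\theta_0)=0.
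\]
They are defined on an interval of uniform length about $\theta_0$, with uniform bounds on each derivative. Put $\chi(\theta)=\langle\dot\gamma_\theta(t(\theta)),\dot\eta(y(\theta))\rangle$. Differentiation gives $t'\dot\gamma_\theta+j\nu=y'\dot\eta$, so $t'=y'\chi$ and $j=y'\sqrt{1-\chi^2}$. At $\theta_0$ we therefore have
\[
y=\chi=t'=0,\qquad y'=j,\qquad y''=j_\theta,\qquad\chi'=j_t,
\]
where $j\ge0$ and its derivatives are evaluated at $(t_0,\theta_0)$.

Let $b=\gamma_\theta(t(\theta)-\rho)$, with $\rho$ as in Section~\ref{sec:excess}. At $s=y(\theta)$, the function $s\mapsto d(b,\eta(s))$ has value $\rho$ and derivative $\chi$. Its second derivative is bounded nearby. So, for a fixed constant $C_1$,
\[
t_0=u(x)\le t-\rho+d(b,\eta(0))\le t-y\chi+C_1y^2.
\]
Thus $G=t-t_0-y\chi+C_1y^2$ is nonnegative, and $G'=y(2C_1y'-\chi')$. At $\theta_0$,
\[
G=G'=0,\qquad G''=O(j),\qquad G'''=-j_\theta j_t+O(j).
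\]
Taylor's formula at $\theta_0\pm h$, with $G\ge0$, gives $|G'''(\theta_0)|\le C(j/h+h)$ for $0<h\le c$. Take $h$ to be a small multiple of $\sqrt j$, or let $h\to0$ if $j=0$. We obtain $|j_\theta j_t|\le C\sqrt j$ at $(t_0,\theta_0)$.

Now let $a=a(\theta_0)<1$, so that $\tconj(\theta_0)=t_0+a$. Then $j(t_0,\theta_0)\le Ca$, and $j_\theta j_t$ changes by at most $Ca$ between the times $t_0$ and $t_0+a$. At the later time $j_t^2\ge c$. Therefore $|\tconj'(\theta_0)|=|j_\theta j_t|/j_t^2\le C\sqrt a$. \qed

\end{document}
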